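# Delays Can Turn Asynchronous Anderson Acceleration into Gradient Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

ADGM-AA (Li & Wu, 2026) combines an asynchronous gradient method with Anderson acceleration. Its safe-guard accepts an accelerated step when it lies within a tolerance $\eta_k$ of the plain step. On strongly convex problems the plain method converges linearly, but the guarantee for ADGM-AA with polynomially decaying tolerances is sublinear. We show that this loss is real and determine its size.

For every finite memory $m\ge2$ and at least $Cm$ workers, where $C$ is a large absolute constant, we construct one periodic schedule with delays $O(m)$. On it, ADGM-AA without the safe-guard performs approximate gradient *ascent* on *every* problem with $L$-smooth local losses, from every non-stationary start and for every step-size $\alpha\le 1/(CL)$. For quadratic losses, $C$ workers suffice. With any finite nonincreasing tolerances, the same schedule eventually keeps the iterates at distance at least $\eta_k/(26\alpha L)$ from the solution of every such strongly convex problem. A matching upper bound shows that, for convex local losses with a $\mu$-strongly convex average, polynomial tolerances and small $\alpha\mu$, the worst-case asymptotic error is $\Theta(\eta_k/(\alpha\mu))$. A separate least-squares example shows unguarded divergence with eight workers, for every $m\ge3$ and all small step-sizes.

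## 1 Introduction

We study a master and $n$ workers that jointly solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where only worker $i$ can evaluate $\nabla f_i$. The asynchronous method DAve-G (Mishchenko et al., 2018) solves smooth, strongly convex instances of (1) at a linear rate under any bounded delays.

Li & Wu (2026) add Anderson acceleration (AA) to DAve-G, and control the extrapolation by a reference-path safe-guard with tolerances $\eta_k$. Their method, ADGM-AA, is much faster in most of their experiments. Its guarantee is weaker, however. For $\eta_k=c(k+1)^{-\nu}$ with $\nu>1$, their Corollary 4.1 gives only $\|x_k-x^\star\|^2=O(k^{-\nu})$.

One might expect a better analysis to recover the linear rate, at least for least squares, where the residual model of AA is exact and synchronous AA needs no safe-guard. We show that the exponent can be doubled, and that it cannot be improved further, even for scalar least squares.

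### 1.1 Related work

The relevant literature concerns failures of AA and the effect of delays on gradient methods.

#### 1.1.1 Anderson acceleration

For affine contractions, AA (Anderson, 1965) converges globally and linearly with any memory (Toth & Kelley, 2015). Counterexamples for contractive maps therefore rely on nonlinearity. Mai & Johansson (2020) construct a strongly convex scalar function on which depth-one AA approaches a four-cycle. Lerman & Zhang (2026) obtain divergence from particular choices among non-unique weights. For each depth at least two, Quartz et al. (2026) construct a smooth strongly convex function and a starting point from which AA diverges exponentially. Safe-guards based on summable tolerances go back at least to Zhang et al. (2020).

In these counterexamples the map is built to defeat the method. In ours, the smooth objective and the non-stationary starting point are arbitrary, and only the order in which workers report is chosen.

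#### 1.1.2 Asynchronous distributed optimization

The lower bounds of Arjevani et al. (2020) show that delays slow first-order methods in proportion to the delay, which is compatible with linear convergence. Feyzmahdavian & Johansson (2023) give general upper-bound arguments for delayed recursions, and our upper bound is of that standard type.

Closest to our question, Coleman & Sosonkina (2026) observe experimentally that a different asynchronous AA scheme can diverge on a linear system. We know of no earlier proof that delays alone make AA diverge on least squares, and of no earlier lower bound on the cost of the reference-path safe-guard.

### 1.2 Contribution

Our results hold for an absolute constant $M$. Items 1) and 2) assume $L$-smooth local losses, $\alpha L\le1/M$, $\nabla f(x_0)\ne0$, $m\ge2$ and $n\ge3M(m-1)$. For quadratic losses, $n\ge 3M$ suffices.

1) We construct a periodic schedule with delays $O(m)$, independent of the objective, the start, the step-size and the tolerances. Without the safe-guard, each period moves a reference iterate $y$ to approximately $y+6\alpha\nabla f(y)$ (Theorem 4.1).

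2) For any nonincreasing tolerances and $f$ bounded below, we prove a lower bound on $f(x_k)-\inf f$ for all $k\ge2$ (Theorem 4.2). For strongly convex $f$ and finite tolerances, it gives $\|x_k-x^\star\|\ge\eta_k/(26\alpha L)$ for all large $k$.

3) Under the assumptions of Li & Wu's Corollary 4.1, we improve $O(k^{-\nu})$ to $O(k^{-2\nu})$. If $\alpha\mu\le1/M$, $m\ge2$ and $n\ge3M$, the worst-case value of $\limsup_k\|x_k-x^\star\|/\eta_k$ lies between $1/(26\alpha\mu)$ and $4/(\alpha\mu)$ (Corollary 4.1).

The constant $M$ is large, and we do not compute it. We therefore also prove unguarded divergence with eight workers, the number used in Li & Wu's experiments, for every $m\ge3$ and small step-sizes.

### 1.3 Outline

Section 2 recalls the algorithms, and Section 3 builds the schedule. Section 4 states the bounds, Section 5 gives the eight-worker example, and Section 6 concludes. All proofs are in Appendix A.

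### 1.4 Notation

The norm $\|\cdot\|$ is Euclidean. For a stack $\mathbf z=(z^1,\dots,z^n)$ we write

$$\bar z=\frac1n\sum_i z^i,\qquad \|\mathbf z\|_n^2=\frac1n\sum_i\|z^i\|^2.$$

The average of $z^i$ over a set $A$ of workers is $z^A$. For $x\in\mathbb R^d$, the stack $(x-z^i)_i$ is written $x-\mathbf z$.

## 2 Preliminaries: DAve-G and ADGM-AA

We restate Algorithms 1–2 of Li & Wu (2026).

### 2.1 DAve-G

A *schedule* is a sequence of nonempty sets $S_1,S_2,\dots$ of workers. The workers in $S_k$ are *active* at iteration $k$. Each worker has a *held* point $h_k^i$, at which its stored gradient was evaluated, and a *pending* point, at which it is currently computing. Initially every held point is $x_0$, and every pending point is $x_1=x_0-\alpha\nabla f(x_0)$.

At iteration $k\ge1$, the pending point of each active worker becomes its held point. The master then computes $x_{k+1}$, which becomes the pending point of the active workers. DAve-G takes $x_{k+1}$ to be

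$$x_{k+1}^{\rm DAve}=\frac1n\sum_{i=1}^n\big(h_k^i-\alpha\nabla f_i(h_k^i)\big).\tag{2}$$

The delays are bounded by $D$ if each $h_k^i$ is an iterate with index at least $k-D$.

### 2.2 ADGM-AA

Let $\mathbf r_k=x^{\rm DAve}_{k+1}-\mathbf h_k$ and $m_k=\min\{m,k\}$. The *window* at iteration $k$ consists of $\mathbf h_{k-t}$ for $0\le t<m_k$. For weights $\gamma_t$ that sum to one, put

$$\mathbf z=\sum_{t<m_k}\gamma_t\mathbf h_{k-t},\qquad X=\sum_{t<m_k}\gamma_t\,x^{\rm DAve}_{k+1-t},\qquad\text{so that}\quad\sum_{t<m_k}\gamma_t\mathbf r_{k-t}=X-\mathbf z.\tag{3}$$

The candidate $x^{\rm AA}_{k+1}$ is the value of $X$ for weights that minimize $\|X-\mathbf z\|_n$. Our results hold for every choice of minimizer. The safe-guard sets $x_{k+1}=x^{\rm AA}_{k+1}$ if

$$\|x^{\rm AA}_{k+1}-x^{\rm DAve}_{k+1}\|\le\eta_k,\tag{4}$$

and $x_{k+1}=x^{\rm DAve}_{k+1}$ otherwise. Thus $\eta_k\equiv0$ gives DAve-G, and $\eta_k\equiv\infty$ gives the unguarded method.

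## 3 Schedule development

We first explain the mechanism informally and then define the schedule.

### 3.1 Extrapolation towards consensus

The quantity minimized by AA splits as

$$\|X-\mathbf z\|_n^2=\|X-\bar z\|^2+\|\bar z-\mathbf z\|_n^2.\tag{5}$$

Without delays the second term vanishes. With delays and a small step-size, the first term is close to $\alpha^2\|\nabla f\|^2$ for all moderate weights. The weights are then determined by the second term, which measures only the disagreement between workers.

Suppose two groups of workers both advance downhill, and the leading group advances slightly more. Their disagreement vanishes only if this motion is extrapolated far backwards, so AA moves uphill. Our schedule recreates this situation in every period, whatever the safe-guard decided in earlier periods.

### 3.2 A periodic schedule

Fix a large integer $M$ and let $w=0.49$. Let $F$, the *fast* workers, be either the last $m-1$ workers or worker $n$ alone, and suppose $n\ge3M|F|$. Divide the other workers into a group $A$ of size $\lfloor wn\rfloor$ and a group $B$. Split each group into $M$ *blocks* whose sizes differ by at most one.

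A *round* of a set $S$ has $m$ iterations. At the first, the active set is $S$. At each of the other $m-1$, one fast worker is active, taken from $F$ in a fixed cyclic order. A *sweep* of a group consists of one round of each of its blocks.

**Schedule 1.** Repeat the following stages.

1. One sweep of $B$.
2. $2M$ sweeps of $A$.
3. $2M$ sweeps of $B$.
4. One sweep of $A$.
5. One round of $A$.
6. One round of $A$.
7. One sweep of $A$, then one sweep of $B$.
8. One round of $B$.
9. One round of $A\cup B$.

Stages 1–3 reset the state, stages 4–8 position the groups, and stage 9 triggers the uphill step. The period is $P=4m(M^2+M+1)$. Every worker is active in any $P$ consecutive iterations, so the delays are at most $2P$.

Period $j\ge0$ consists of iterations $jP+1,\dots,(j+1)P$. At its start, all workers in $A\cup B$ have the same pending point, which we call $y_j$. In particular, $y_0=x_1$.

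The first $m-1$ iterations of each of stages 5, 6, 8 and 9 are called *critical*. All other iterations are *ordinary*.

## 4 Convergence analysis

The lower bounds use the following assumptions, which do not include convexity.

**Assumption 4.1** (smoothness). *Each $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 4.2** (workers). *We have $m\ge2$ and $n\ge3M|F|$. Either $|F|=m-1$, or $F=\{n\}$ and $f_n$ is quadratic.*

**Assumption 4.3** (parameters). *We have $0<\alpha\le1/(ML)$ and $\nabla f(x_0)\ne0$. The tolerances $\eta_k\in[0,\infty]$ are nonincreasing.*

Given $y$ with $g=\alpha\nabla f(y)\neq0$, the *local coordinates at $y$* represent a point $x$ by $(y-x)/\|g\|$. This change does not affect the AA weights. A gradient step from $y$ is represented by the unit vector $u=g/\|g\|$.

We write $o(1)$ for a quantity whose norm is bounded by a function of $M$ alone that tends to zero as $M\to\infty$. Such bounds are uniform in $m,n,d,k$, the objective and all other parameters. The next two lemmas concern Schedule 1 under Assumptions 4.1–4.3, and are stated in local coordinates.

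**Lemma 4.1.** *If $\|h_k^i\|\le200$ for all $i$, then*

$$x^{\rm DAve}_{k+1}=wh_k^A+(1-w)h_k^B+u+o(1).\tag{6}$$

*If iteration $k$ is also ordinary, the same formula holds for $x^{\rm AA}_{k+1}$, and hence for $x_{k+1}$.*

*Proof.* See Appendix A.2. □

**Lemma 4.2.** *Fix real numbers $a_0,a_1,b_0,b_1$ with $a_1-a_0\ne b_1-b_0$, and define $\tau_\star$ and $v$ by*

$$v=a_0+\tau_\star(a_1-a_0)=b_0+\tau_\star(b_1-b_0).$$

*Let $k$ be a critical iteration in a round that starts at iteration $k'$. Suppose all points held at iterations $k'-1,\dots,k$ have norm at most $200$. Suppose also that, for $t=0,1$, we have $h^i_{k'-1+t}=a_tu+o(1)$ on $A$ and $h^i_{k'-1+t}=b_tu+o(1)$ on $B$. Then*

$$x_{k+1}^{\rm AA}=(v+1)u+o(1).$$

*Proof.* See Appendix A.3. □

These lemmas let us follow the method through a whole period. From here on, statements are in the original coordinates.

**Theorem 4.1.** *There is an absolute constant $M\ge1000$ with the following property. Suppose Assumptions 4.1–4.3 hold, run ADGM-AA on Schedule 1, and let $g_j=\alpha\nabla f(y_j)$. For every $j\ge0$, we have $g_j\ne0$, and all iterates produced in period $j$ lie within $200\|g_j\|$ of $y_j$. If $\eta_{(j+1)P}\ge13\|g_j\|$, then*

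$$\|y_{j+1}-y_j-6g_j\|\le\tfrac12\|g_j\|.\tag{7}$$

*Proof.* See Appendix A.4. □

We fix this $M$ from now on. The method climbs whenever the gradient step is small compared with the tolerance, which gives the main lower bound.

**Theorem 4.2.** *In the setting of Theorem 4.1, suppose $f^\star=\inf f$ is finite. Let $\mu\ge0$ satisfy $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$ for all $x$. Then, for all $k\ge2$,*

$$f(x_k)-f^\star\ge\min\left\{\frac{(1+10\alpha\mu)^{\lfloor(k-2)/P\rfloor}}{4}\big(f(x_0)-f^\star\big),\ \frac{\eta_k^2}{1352\,\alpha^2L}\right\}.\tag{8}$$

*In particular, if $f$ is strongly convex, the unguarded method diverges geometrically. With finite tolerances, it then holds for all large $k$ that*

$$\|x_k-x^\star\|\ge\frac{\eta_k}{26\,\alpha L}.\tag{9}$$

*Proof.* See Appendix A.5. □

The value $\mu=0$ is always allowed. Hence the gap stays at least a quarter of its initial value for as long as $\eta_k\ge19\alpha\sqrt{L(f(x_0)-f^\star)}$. So the dependence on the tolerances cannot be removed from Li & Wu's convex bound (their Theorem 4.1) either.

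The matching upper bound uses the assumptions of their strongly convex analysis.

**Assumption 4.4** (strong convexity). *Each $f_i$ is convex, and $f$ is $\mu$-strongly convex with $\mu>0$.*

**Theorem 4.3.** *Suppose Assumptions 4.1 and 4.4 hold, $0<\alpha\le1/L$, and the tolerances are finite and nonincreasing. Let $\rho=(1+\alpha\mu)^{-1/2}$. On any schedule with delays bounded by $D$, and for all $0\le\ell\le k$,*

$$\|x_k-x^\star\|\le\rho^{\frac{k-\ell}{D+1}}\Big(\|x_0-x^\star\|+\frac{4\eta_0}{\alpha\mu}\Big)+\frac{4\eta_\ell}{\alpha\mu}.\tag{10}$$

*Proof.* See Appendix A.6. □

**Corollary 4.1.** *Let $\eta_k=c(k+1)^{-\nu}$ with $c,\nu>0$. Under the conditions of Theorem 4.3,*

$$\limsup_{k\to\infty}\frac{\|x_k-x^\star\|}{\eta_k}\le\frac4{\alpha\mu}.$$

*Conversely, let $0<\mu\le L$, $0<\alpha\le\min\{1/L,1/(M\mu)\}$, $m\ge2$ and $n\ge3M$. For the scalar losses $f_i(x)=\mu x^2/2$ and any $x_0\neq0$, Schedule 1 with $F=\{n\}$ gives*

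$$\liminf_{k\to\infty}\frac{|x_k-x^\star|}{\eta_k}\ge\frac1{26\,\alpha\mu}.$$

*Proof.* See Appendix A.6. □

In this range the worst-case squared error is therefore $\Theta(k^{-2\nu})$. Moreover, on Schedule 1 under Assumptions 4.1–4.4, the method converges linearly if and only if the tolerances decay at least geometrically. Necessity follows from (9), and sufficiency from (10) with $\ell=\lfloor k/2\rfloor$.

The lower-bound proofs compare the AA weights only with weight vectors of $\ell_1$-norm at most $50$. They therefore also apply when the weights are constrained to an $\ell_1$-ball, as in Barré et al. (2020), provided its radius is at least $50$.

## 5 An example with eight workers

The large number of workers above serves to treat all smooth objectives and all safe-guard decisions at once. Divergence itself needs far fewer.

**Proposition 5.1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $n=8$, $d=1$, $f_i(x)=\frac\mu2(x-t_i)^2$ and $x_0\ne x^\star$. Let $m\ge3$ and $\varepsilon=\alpha\mu\in(0,\varepsilon_0)$. There is a schedule with delays at most $12m+6$ on which the unguarded method has a subsequence of iterates satisfying*

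$$y_j-x^\star=\Lambda^j(x_1-x^\star),\qquad\Lambda=1+\varepsilon+O(\varepsilon^2)>1.$$

*Proof.* See Appendix A.7. □

## 6 Conclusion

With enough workers and a small step-size, one periodic schedule makes unguarded ADGM-AA climb on every smooth problem. On strongly convex problems the reference-path safe-guard stops the climb, but on this schedule the error cannot decay faster than the tolerance. For polynomial tolerances and small $\alpha\mu$, our bounds determine the worst-case asymptotic error up to an absolute constant.

Our schedules are adversarial, so these results do not conflict with the speed-ups observed by Li & Wu. Their delays also grow linearly with $m$. We leave open whether a finite memory much larger than the delay bound prevents divergence on quadratics.

# A Proofs

## A.1 A preliminary estimate

In local coordinates at $y$, define $\varphi_i(\xi)=\alpha\nabla f_i(y-\|g\|\xi)/\|g\|$. Each $\varphi_i$ is $(1/M)$-Lipschitz, and $\frac1n\sum_i\varphi_i(0)=u$. Update (2) becomes

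$$x^{\rm DAve}_{k+1}=\bar h_k+\frac1n\sum_i\varphi_i(h_k^i).\tag{11}$$

We claim that for any weights in (3), however large,

$$X=\bar z+\frac1n\sum_i\varphi_i(h_k^i)+E,\qquad\|E\|\le\frac1{Mn}\sum_i\|z^i-h_k^i\|.\tag{12}$$

Held points change within the window only at iterations $k-m+2,\dots,k$. Each worker is active at most once in these iterations, except possibly worker $n$ when $F=\{n\}$.

A worker that is active at most once holds at most two points in the window, say $h_k^i$ and $h'$. For some scalar $\tau$ we then have

$$z^i-h_k^i=\tau(h'-h_k^i),\qquad\sum_t\gamma_t\varphi_i(h^i_{k-t})-\varphi_i(h_k^i)=\tau\big(\varphi_i(h')-\varphi_i(h_k^i)\big).$$

The second difference thus has norm at most $\|z^i-h_k^i\|/M$. For the exceptional worker, $\varphi_n$ is affine. The second difference then equals $\varphi_n(z^n)-\varphi_n(h_k^n)$ and obeys the same bound. Averaging over $i$ proves (12).

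## A.2 Proof of Lemma 4.1

The fractions of workers in $A$, $B$ and $F$ are $w$, $1-w$ and $0$, up to $O(1/M)$. Also $\|\varphi_i(h_k^i)-\varphi_i(0)\|\le200/M$. Hence (11) gives (6), and $\|\mathbf r_k\|_n\le402$ for $M\ge200$.

Let $k$ be ordinary and take the AA weights. Put $\mathbf V=\mathbf z-\mathbf h_k$ and $e=X-x^{\rm DAve}_{k+1}$. The stack $\mathbf V$ is supported on $F$ and at most one block, hence on at most $2n/M$ workers. By (11) and (12), $e=\bar V+E$. The Cauchy–Schwarz inequality gives

$$\|e\|\le\frac2n\sum_i\|V^i\|\le2\sqrt{2/M}\,\|\mathbf V\|_n.$$

Putting all weight on the current stack is feasible, so $\|X-\mathbf z\|_n\le\|\mathbf r_k\|_n$. Since $V^i=e+r_k^i-(X-z^i)$, we get $\|\mathbf V\|_n\le\|e\|+804$. The two inequalities give $\|e\|=O(M^{-1/2})$.

## A.3 Proof of Lemma 4.2

Since $k'\le k\le k'+m-2$, the window contains $\mathbf h_{k'-1}$ and $\mathbf h_{k'}$. Within the window, the held points of $A\cup B$ change only at iteration $k'$. If $\tau$ is the total weight on indices at least $k'$, then

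$$z^i=h^i_{k'-1}+\tau(h^i_{k'}-h^i_{k'-1}),\qquad i\in A\cup B.\tag{13}$$

Consequently,

$$z^A-z^B=(\tau-\tau_\star)(a_1-a_0-b_1+b_0)u+(1+|\tau|)\,o(1).\tag{14}$$

From (12) we also have

$$\|X-\bar z-u\|\le\big(400+\|\mathbf z\|_n\big)/M.\tag{15}$$

**Step 1: a comparison point.** Put weights $1-\tau_\star$ and $\tau_\star$ on $\mathbf h_{k'-1}$ and $\mathbf h_{k'}$. Then $z^i=vu+o(1)$ on $A\cup B$, and $z^i=O(1)$ on $F$. Since $|F|/n=o(1)$, (5) and (15) show that the residual has norm $1+o(1)$. The AA weights, which we use from now on, therefore satisfy

$$\|X-\mathbf z\|_n\le1+o(1)\le2.\tag{16}$$

**Step 2: boundedness.** Each group contains at least $n/4$ workers, so (16) gives $\|X-z^A\|\le4$ and $\|X-z^B\|\le4$. By (14), $\tau=O(1)$. By (13), $z^A=O(1)$. Hence $X=O(1)$ and $\|\mathbf z\|_n=O(1)$.

**Step 3: identification.** Now (15) gives $X-\bar z=u+o(1)$. Comparing (5) with (16) yields $\|\bar z-\mathbf z\|_n=o(1)$, so $z^A$ and $z^B$ both equal $\bar z+o(1)$. By (14), $\tau=\tau_\star+o(1)$. By (13), $\bar z=vu+o(1)$. Thus $X=(v+1)u+o(1)$.

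## A.4 Proof of Theorem 4.1

We prove the following statement by induction on $j$.

> $(H_j)$: We have $g_j\ne0$. At the start of period $j$, all held and pending points lie within $170\|g_j\|$ of $y_j$.

It holds for $j=0$, because $\|g_0\|\ge(1-1/M)\|x_0-x_1\|>0$.

Assume $(H_j)$ and use local coordinates at $y_j$. We treat the iterations in order. Each held point was either present at the start of the period or is an earlier output. We check below that every output has norm at most $172$, so the bound $200$ required by the lemmas is available at each iteration.

**Step 1: stages 1–4.** These iterations are ordinary. Hence $x_{k+1}$ is given by (6), whatever the safe-guard decides.

During stage 1, the workers of $A\cup B$ hold only points that were held or pending at the start. The outputs therefore have norm at most $172$. At the end of the stage, every worker in $B$ holds $y_j$, which is $0$ in local coordinates.

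Let $\beta=1/(w(1-w))$. During stage 2, (6) becomes

$$x_{k+1}-w\beta u=w\,(h_k^A-w\beta u)+o(1).$$

This preserves the bound $172$. Let $\delta=o(1)$ bound the error term. Let $E_t$ be the largest distance from $w\beta u$ of a held or pending point of $A$ after $t$ sweeps.

The outputs of sweep $t+1$ lie within $wE_t+\delta$ of $w\beta u$. During sweep $t+2$, the held points of $A$ lie within $E_t+\delta$, so the outputs lie within $wE_t+2\delta$. After these two sweeps, every held or pending point of $A$ is one of their outputs. Therefore

$$E_{t+2}\le wE_t+2\delta,\qquad E_{2M}\le175\,w^M+\frac{2\delta}{1-w}=o(1).$$

During stage 3 we have $h_k^A=w\beta u+o(1)$, and (6) becomes

$$x_{k+1}-\beta u=(1-w)(h_k^B-\beta u)+o(1).$$

The same argument preserves the bound $172$ and brings all held and pending points of $B$ to $\beta u+o(1)$.

During stage 4, the held points of $A$ remain $w\beta u+o(1)$, so every output is $\beta u+o(1)$. Since $\beta=4.0016\ldots$, all held and pending points have norm below $7$ after this stage, including those of $F$.

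**Step 2: stages 5–9 before a critical rejection.** Until a candidate is rejected at a critical iteration, Lemmas 4.1 and 4.2 give the following table, row by row. In the columns for points, an entry $a$ stands for $au+o(1)$. The held and pending points are those at the end of the stage. The column $x^{\rm AA}$ refers to critical iterations. Ordinary iterations output the value in the last column.

| Stage | Held $(A,B)$ | Pending $(A,B)$ | $\tau_\star$ | $x^{\rm AA}$ | $x^{\rm DAve}$ |
|---|---|---|---|---|---|
| 4 | $(w\beta,\ \beta)$ | $(\beta,\ \beta)$ | – | – | $\beta$ |
| 5 | $(\beta,\ \beta)$ | $(\beta+1,\ \beta)$ | $1$ | $\beta+1$ | $\beta+1$ |
| 6 | $(\beta+1,\ \beta)$ | $(\beta+1,\ \beta)$ | $0$ | $\beta+1$ | $\beta+1+w$ |
| 7 | $(\beta+1,\ \beta)$ | $(\beta+1+w,\ \beta+1+w)$ | – | – | $\beta+1+w$ |
| 8 | $(\beta+1,\ \beta+1+w)$ | $(\beta+1+w,\ \beta+2)$ | $\frac1{1+w}$ | $\beta+2$ | $\beta+2+w(1-w)$ |
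| 9 | $(\beta+1+w,\ \beta+2)$ | $(-\theta,\ -\theta)$ | $-\frac w{1-2w}$ | $-\theta$ | $\beta+3-w(1-w)$ |

In stage 9, group $B$ leads by $w$, and the groups advance by $w$ and $1-w$. Hence $\tau_\star=-24.5$, $v=\beta+1-w^2/(1-2w)$, and

$$\theta=\frac{w^2}{1-2w}-\beta-2=6.0033\ldots$$

The error passes through a fixed number of rows, so it remains $o(1)$. For large $M$, all outputs in the table have norm below $7$. The two candidates differ by less than $13$, since the largest limiting difference is $12.755\ldots$, in stage 9.

If $\eta_{(j+1)P}\ge13\|g_j\|$, monotonicity of the tolerances rules out a first critical rejection. Then $y_{j+1}$ has local coordinates $-\theta u+o(1)$, which gives (7).

**Step 3: after a critical rejection.** Suppose the first critical rejection of the period occurs at iteration $k_0$. The table still describes both candidates at $k_0$. Hence $\eta_k\le\eta_{k_0}<13\|g_j\|$ for all $k\ge k_0$. By (4) and (6),

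$$\|x_{k+1}\|\le\max_{i\in A\cup B}\|h_k^i\|+15$$

for the rest of the period. Earlier outputs in stages 5–9 satisfy this bound too, since their norms are below $7$.

In each of these five stages, a worker of $A\cup B$ is active at most once. It therefore holds only points that were held or pending when the stage began. The largest norm thus grows by at most $15$ per stage and never exceeds $7+5\cdot15=82$.

**Step 4: closing the induction.** In both cases, all held and pending points at the end of the period, including $y_{j+1}$, lie within $82\|g_j\|$ of $y_j$. Hence $\|g_{j+1}\|\ge(1-82/M)\|g_j\|>0$. These points lie within $164\|g_j\|$ of $y_{j+1}$, which is at most $170\|g_{j+1}\|$ for large $M$. This proves $(H_{j+1})$.

All requirements on $M$ are independent of $j$ and of the data, so $M$ is an absolute constant.

## A.5 Proof of Theorem 4.2

Write $\Delta=f-f^\star$. Smoothness gives $\|\nabla f\|^2\le2L\Delta$ and

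$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle-\tfrac L2\|x-y\|^2.\tag{17}$$

If $\|x-y\|\le200\alpha\|\nabla f(y)\|$, then $\alpha L\le10^{-3}$ implies

$$\Delta(x)\ge\Delta(y)-220\,\alpha\|\nabla f(y)\|^2\ge\tfrac12\Delta(y).\tag{18}$$

If $\eta_{(j+1)P}\ge13\|g_j\|$, then (7) and (17) give

$$\Delta(y_{j+1})\ge\Delta(y_j)+5\alpha\|\nabla f(y_j)\|^2\ge(1+10\alpha\mu)\Delta(y_j).$$

Otherwise, Theorem 4.1 and (18) give

$$\Delta(y_{j+1})\ge\frac{\Delta(y_j)}2\ge\frac{\|g_j\|^2}{4\alpha^2L}\ge\frac{\eta_{(j+1)P}^2}{676\,\alpha^2L}.$$

Since the tolerances are nonincreasing, induction yields

$$\Delta(y_j)\ge\min\Big\{(1+10\alpha\mu)^j\Delta(y_0),\ \frac{\eta_{jP}^2}{676\,\alpha^2L}\Big\}.$$

The iterate $x_k$ is produced in period $j=\lfloor(k-2)/P\rfloor$, and $\eta_{jP}\ge\eta_k$. By (18), $\Delta(x_k)\ge\Delta(y_j)/2$ and $\Delta(y_0)\ge\Delta(x_0)/2$. This proves (8).

For strongly convex $f$ we may take $\mu>0$, so the first term in (8) grows geometrically. Inequality (9) then follows from $\Delta(x)\le\frac L2\|x-x^\star\|^2$.

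## A.6 Proofs of Theorem 4.3 and Corollary 4.1

For convex $L$-smooth $f_i$ and $\alpha\le1/L$, Lemma 4.1 of Li & Wu (2026) states that

$$\|x^{\rm DAve}_{k+1}-x^\star\|^2\le\frac1n\sum_i\|h_k^i-x^\star\|^2-2\alpha\big(f(x^{\rm DAve}_{k+1})-f^\star\big).$$

Let $e_k=\|x_k-x^\star\|$. Strong convexity and (4) give

$$e_{k+1}\le\rho\max_{\max\{0,k-D\}\le t\le k}e_t+\eta_k.\tag{19}$$

By induction, $e_k\le R:=e_0+\eta_0/(1-\rho)$ for all $k$.

Fix $\ell$. The inequality $e_t\le\rho^{(t-\ell)/(D+1)}R+\eta_\ell/(1-\rho)$ is then immediate for $t\le\ell$. If it holds up to some $k\ge\ell$, then (19) gives

$$e_{k+1}\le\rho^{1+\frac{k-D-\ell}{D+1}}R+\frac{\rho\,\eta_\ell}{1-\rho}+\eta_\ell=\rho^{\frac{k+1-\ell}{D+1}}R+\frac{\eta_\ell}{1-\rho}.$$

Since $\alpha\mu\le1$, we have $1/(1-\rho)=(1+\alpha\mu+\sqrt{1+\alpha\mu})/(\alpha\mu)\le4/(\alpha\mu)$. This proves (10).

For the upper bound in the corollary, take $\ell=k-\lceil\sqrt k\rceil$. The first term of (10) decays faster than any power of $k$, and $\eta_\ell/\eta_k\to1$. For the lower bound, the losses $\mu x^2/2$ are quadratic and $\mu$-smooth, so (9) applies with $L$ replaced by $\mu$.

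## A.7 Proof of Proposition 5.1

Translate so that $x^\star=0$, and let $q=1-\varepsilon$. Let $A=\{1,2,3\}$ and $B=\{4,5,6,7\}$. Worker 8 is active at every iteration, so $h_k^8=x_k$. A *move* is an iteration at which $A$, $B$ or both groups are active as well. Workers in the same group always hold the same point.

Call a move at iteration $k\ge3$ *prepared* if no other move occurs at iterations $k-m+2,\dots,k-1$, and $x_{k-1}\ne x_{k-2}$.

**Step 1: prepared moves.** In (3) we have $X=q\bar z$. Hence AA minimizes the positive definite form

$$\sum_i(z^i)^2-8(1-\varepsilon^2)\bar z^2\tag{20}$$

over the affine hull of the window. At a prepared move, $z^8$ is free. The pair $(z^A,z^B)$ ranges over the affine hull of its held values before and after the move.

Suppose $r$ workers are fixed, and each remaining group or worker is free. Differentiating (20) shows that the free values equal $(1-\varepsilon^2)\bar z$. The output is then $q_r$ times the mean of the fixed values, where

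$$q_r=\frac{rq}{r+(8-r)\varepsilon^2}=1-\varepsilon+O(\varepsilon^2).$$

A prepared move therefore outputs $q_4h^B$ if it changes only $h^A$, and $q_3h^A$ if it changes only $h^B$. If it changes neither, it outputs $q_7(3h^A+4h^B)/7$.

For a move that changes both, put $s=(3z^A+4z^B)/7$. Minimizing over $z^8$ gives $X=q_7s$ and reduces (20) to

$$\frac{12}7(z^A-z^B)^2+\frac{56\,\varepsilon^2}{7+\varepsilon^2}\,s^2.$$

Suppose the line has equation $z^A-z^B=\kappa(s-s_0)$, with $|\kappa|$ bounded away from zero. Then

$$X=s_0\big(1-\varepsilon+O(\varepsilon^2)\big).\tag{21}$$

**Step 2: a cycle of prepared moves.** Suppose both groups have pending point $y\ne0$. Represent the point $y(1-\varepsilon\xi)$ by $\xi$. Up to $O(\varepsilon)$, the initial held pair is $(-1,-1)$ in the first cycle, where $y=x_1$. We will see that it is $(17/7,25/7)$ in later cycles. Let $a\in\{-1,17/7\}$ be its first entry.

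Step 1 gives the following values, up to $O(\varepsilon)$. The last column is the output minus the mean held value of workers 1–7.

| Move | Active | Held $(A,B)$ | Output | Difference |
|---|---|---|---|---|
| 1 | $B$ | $(a,0)$ | $a+1$ | $1+4a/7$ |
| 2 | $A$ | $(0,0)$ | $1$ | $1$ |
| 3 | $A$ | $(1,0)$ | $1$ | $4/7$ |
| 4 | $A$ | $(1,0)$ | $10/7$ | $1$ |
| 5 | $B$ | $(1,a+1)$ | $2$ | $1-4a/7$ |
| 6 | $B$ | $(1,2)$ | $2$ | $3/7$ |
| 7 | $B$ | $(1,2)$ | $18/7$ | $1$ |
| 8 | $A\cup B$ | $(10/7,18/7)$ | $-1$ | $-151/49$ |

Moves 2 and 3 both output exactly $q_4y$, so move 4 leaves the held pair unchanged. Likewise, moves 5 and 6 both output $q_3q_4y$, so move 7 leaves it unchanged. All other moves change it. This is visible in the table, except for move 5 of the first cycle, where it follows from $q_3x_0\ne qx_0$.

In move 8, the line through $(1,2)$ and $(10/7,18/7)$ meets the diagonal at $(-2,-2)$, and $\kappa=-7/25+O(\varepsilon)$. Thus (21) gives the output $\Lambda y$ with $\Lambda=1+\varepsilon+O(\varepsilon^2)$.

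Both held pairs defining this line depend only on $y$ and $\varepsilon$, and are linear in $y$. So $\Lambda$ is the same in every cycle. Relative to the new pending point $\Lambda y$, the held pair is $(17/7,25/7)+O(\varepsilon)$, as claimed.

**Step 3: preparing the moves.** Let only worker 8 be active at iterations 1 and 2. Then $x_2=q(7x_0+x_1)/8\ne x_1$, so a move at iteration 3 is prepared.

After a move at iteration $k'$, let only worker 8 be active. Let $s\neq0$ now denote the mean held point of workers 1–7. From iteration $k'+m-1$ on, their held points are constant over the window. The output is $q_7s$ if the held point of worker 8 varies over the window, and $q(7s+x_k)/8$ otherwise. The only value reproduced by a constant window is

$$v=\frac{7qs}{7+\varepsilon}\ne q_7s.$$

Suppose that $x_k$ were constant for $k'+m-1\le k\le k'+2m$. Iteration $k'+2m-1$ shows that this constant is $v$. Since $x_{k'+m}=v\ne q_7s$, the window at iteration $k'+m-1$ must also be constant. Hence $x_{k'+1}=v$.

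The last column of the table would then equal $8/7+O(\varepsilon)$, which is false for all eight moves when $\varepsilon$ is small. Thus $x_k\ne x_{k-1}$ for some $k\in[k'+m,k'+2m]$, and a move at iteration $k+1$ is prepared.

Consecutive moves are therefore at most $2m+1$ iterations apart. In the cycle, each point sent to a group is replaced as its held point within six moves. The delays are at most $6(2m+1)$. None of the conditions on $\varepsilon$ depends on $m$, which completes the proof.
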